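# Black-Box Kernel Learning at Pooled Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task kernel learning when the shared features can be reached only through an arbitrary single-task regression algorithm. Existing black-box guarantees stop at the single-task rate, while pooled rates for general nonlinear features rely on joint optimization over all tasks. For oracles with error $\kappa/N$ from $N$ samples, we determine the minimax risk of black-box methods up to constants, for both finite-rank and polynomially decaying spectra. It is the usual multi-task rate, with the number of tasks $m$ replaced by an effective number. That number is $1$ when all inputs are shared, and $\min\{m,\log Q\}$ when inputs are separate and $Q$ calls are allowed. When only part of the inputs are shared, it is $m$ in the few-shot regime, and one singular value decomposition followed by a few regressions attains it. The exponential barrier persists for exact empirical risk minimization oracles, but one shared input per task removes it. For smooth functions of a latent feature, a constant number of calls gives the pooled rate.

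## 1 Introduction

Multi-task learning estimates $m$ related regression functions from $n$ labels each. Suppose the functions span an unknown $r$-dimensional space, and any one of them can be learned from $N$ labels with squared error $\kappa/N$. The benchmark is then the *pooled rate*

$$\frac rn+\frac{r\kappa}{mn},\tag{1}$$

in which all tasks share the cost of learning the features. For general nonlinear features, rates of this form are known for global minimizers of a joint nonconvex objective [2, 3]. Those results do not let us reuse an algorithm that already works for one task.

Wang, Zhou and Zhu [1] took a different route in their work on instrumental variable (IV) regression. They apply an arbitrary regression algorithm to each of several noisy Gaussian process draws, and build a kernel from the outputs. Their analysis allows infinite-dimensional task families and uses nothing about the algorithm except its error. However, the learned kernel inherits the *single-task* error, however many tasks there are. This leaves open whether a black box can be made to pool.

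We show that the answer depends on how inputs are shared between tasks. With $Q$ calls to the black box, the best possible risk is of order

$$\min\Big\{1,\ \frac\kappa n,\ \frac rn+\frac{r\kappa}{n\ell}\Big\},$$

where $\ell$ is given below. Theorem 5.1 states the conditions and the infinite-dimensional version.

| Inputs | Effective number of tasks $\ell$ |
|---|---|
| all shared, as in [1] | $1$ |
| all separate, as in [2–4] | $\min\{m,\log Q\}$ |
| partly shared | $m$ |

Neither of the two customary designs permits efficient black-box pooling. With shared inputs, additional tasks reveal no new inputs. With separate inputs, the procedure cannot tell how to combine tasks without cancelling their signals, and searching for a combination takes exponentially many calls. Mixing the designs resolves both problems. The shared inputs, which we call *anchors*, show how to combine the tasks. The separate inputs then form one large sample for the black box.

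Our algorithm rests on the property that makes learned instruments safe in IV regression [1, 12]. An error in the combination weakens the signal, but the regression target stays exactly in the span of the tasks. The black box therefore never faces a misspecified problem.

Section 2 describes the setup. Section 3 turns many small tasks into one large task, and Section 4 uses this for kernel learning. Section 5 contains the minimax theorem and the result for latent features. Section 6 discusses related work.

## 2 Notations and Setup

**Notations.** Inputs have law $P$ on a space $\mathcal Z$. We write $\|\cdot\|_2$ for the norm of $L_2(P)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. *Clipping* is truncation to $[-1,1]$. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ are universal unless stated otherwise.

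**Problem Setup.** Task $t\in[m]$ assigns to an input $z$ a random label in $[-1,1]$ with mean $g_t(z)$. Labels are independent given the inputs. Each task is labelled at $n$ inputs drawn i.i.d. from $P$, under one of three designs.

- *Shared:* all tasks use the same inputs.
- *Separate:* all $mn$ inputs are independent.
- *Anchored:* $a\le n/4$ inputs are common to all tasks, and the rest are independent. By default $a=n/4$.

The loss is $\mathcal R=m^{-1}\sum_t\|\hat g_t-g_t\|_2^2$, and the risk is $\mathbb E\mathcal R$. Define

$$M:\mathbb R^m\to L_2(P),\qquad Mu=m^{-1/2}\sum_t u_tg_t,\qquad \Gamma=M^*M .$$

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Gamma$ are the Mercer eigenvalues of the kernel $k(z,z')=m^{-1}\sum_tg_t(z)g_t(z')$. They sum to at most one. We measure complexity by

$$\mathcal B(\tau)=\sum_j\min\{\lambda_j,\tau\}=\min_{r\ge0}\Big\{r\tau+\sum_{j>r}\lambda_j\Big\}.$$

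Regression with known $k$ achieves risk of order $\mathcal B(1/n)$. For a finite-dimensional space $\mathcal V\subset L_2(P)$ with projection $\Pi_{\mathcal V}$, let

$$\mathrm{App}(\mathcal V)=\frac1m\sum_t\operatorname{dist}(g_t,\mathcal V)^2=\|(I-\Pi_{\mathcal V})M\|_{\rm HS}^2 .$$

**Assumption 2.1 (regression oracle).** Let $\mathcal G=\{\sum_tc_tg_t:\sum_t|c_t|\le1\}$. Suppose $z\sim P$, $\mathbb E(v^2\mid z)\le1$, and $\mathbb E(v\mid z)=g(z)$ for some $g\in\mathcal G$. Given $N$ i.i.d. copies of $(z,v)$, the oracle returns $\hat g$ with
$$\mathbb E\|\hat g-g\|_2^2\le\xi_N^2.$$
The sequence $N\xi_N^2$ is nondecreasing and at least one.

Nothing is assumed about other datasets. The assumption in [1] is an average over Gaussian process draws, while ours is uniform over combinations of tasks. The neural network oracle used there has a uniform guarantee (Example 5.1). Remark 3.1 covers oracles that need bounded labels.

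For upper bounds we assume that $4$ divides $n$ and that $n\ge C_0\log(2m)$, where $C_0$ is a large universal constant. Each task's sample is split into four equal *folds*, numbered $0$ to $3$. Anchors belong to fold 0. The lower bounds need neither condition.

## 3 From Many Tasks to One

For a unit vector $u\in\mathbb R^m$, define $\mathsf{Pool}(u)$ as follows.

1. Draw $N=\lceil mn/32\rceil$ task indices independently and uniformly.
2. For each drawn index $t$, take an unused example $(z,y)$ from fold 1 of task $t$, and record $(z,\sqrt m\,u_ty)$. If a task runs out of examples, return zero.
3. Call the oracle on the recorded sample, and clip its output.

For other vectors set $\mathsf{Pool}(u)=|u|\,\mathsf{Pool}(u/|u|)$ and $\mathsf{Pool}(0)=0$. Different calls may reuse fold 1.

**Lemma 3.1 (proof in Appendix B.1).** *If $u$ is independent of fold 1, then*
$$\mathbb E\big(\|\mathsf{Pool}(u)-Mu\|_2^2\mid u\big)\le33\,|u|^2\xi_{mn}^2 .$$

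One call thus evaluates $Mu$ at the pooled accuracy. The difficulty is to choose $u$. A uniformly random unit vector has $\mathbb E\|Mu\|_2^2\le1/m$, which cancels the gain from pooling.

**Remark 3.1 (proof in Appendix B.1).** Suppose Assumption 2.1 holds only for $|v|\le1$. Then Lemma 3.1 holds with an extra factor $O(\log 2m)$, using $O(\log2m)$ calls. Our upper bounds therefore extend to such oracles, up to this factor in the error and in the number of calls.

**Example 3.1 (learning instruments across studies).** Let $g_t=\mathbb E(x_t\mid z)$ be the optimal instrument for treatment $x_t$ in a linear IV model with constant error variance $\sigma^2$. Using $\hat g_t$ as the instrument on independent data gives asymptotic variance
$$\frac{\sigma^2\|\hat g_t\|_2^2}{\langle\hat g_t,g_t\rangle^2}\le\frac{\sigma^2}{\|g_t\|_2^2-\|\hat g_t-g_t\|_2^2},$$
whenever the last denominator is positive. Pooling can therefore give nearly efficient instruments when no single study is large enough to learn one.

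## 4 Kernel Learning with Anchors

The anchor labels supply the vectors $u$.

> **Algorithm 1.** Input: anchored data, the oracle, and a threshold $\tau$.
> 1. Let $Y$ be the $m\times a$ matrix of anchor labels, divided by $\sqrt{ma}$.
> 2. Let $u_1,\dots,u_q$ be its left singular vectors with singular value above $\sqrt\tau$.
> 3. Set $\hat f_j=\mathsf{Pool}(u_j)$ for $j\in[q]$.
> 4. Return the kernel $\tilde k(z,z')=\sum_j\hat f_j(z)\hat f_j(z')$, whose RKHS is $\tilde{\mathcal I}=\operatorname{span}\{\hat f_j\}$.

The calls are non-adaptive, and the rest of the computation takes polynomial time.

**Theorem 4.1 (proof in Appendix B.2).** *Under Assumption 2.1, run Algorithm 1 with $\tau=C_1(n^{-1}+m^{-1})+\xi_{mn}^2$, where $C_1$ is a large universal constant. Then*
$$\mathbb E\big[\mathrm{App}(\tilde{\mathcal I})+\tau q\big]\lesssim\mathcal B(\tau)+\frac1{mn}.$$
*Fitting each task on these features gives a risk of the same order.*

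No eigengap, incoherence or task diversity is required. For rank $r$ and $\xi_N^2=\kappa/N$, the theorem gives (1) with $O(r)$ expected calls whenever $n\le\max\{m,\kappa\}$. We call this the *few-shot regime*: either there are at least as many tasks as labels per task, or the oracle's single-task guarantee is vacuous.

The kernel also transfers to new tasks that are never observed at the anchors.

**Corollary 4.2 (proof in Appendix B.2).** *Let the tasks be i.i.d., with Assumption 2.1 holding almost surely. Define $\mathcal B_*$ from the eigenvalues of the kernel $\mathbb E\,g(z)g(z')$. A new task with $n_2\ge n$ fresh examples can be estimated using $\tilde{\mathcal I}$ with risk $\lesssim\mathcal B_*(\tau)+1/(mn)$.*

With polynomially many more tasks, a single shared input per task suffices.

**Proposition 4.3 (proof in Appendix B.3).** *Let the tasks have rank at most $r$, let $\xi_N^2=\kappa/N$, and let $m\ge rn^2(\kappa+n)$. Draw $n$ anchors, and label each task at one of them, chosen independently and uniformly. Keep all other inputs separate. Then $n$ calls suffice for risk $\lesssim r/n$.*

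## 5 Results for Multi-Task Learning

### 5.1 The Minimax Risk of Black-Box Methods

A *$Q$-call procedure* is a randomized rule that sees the data, calls the oracle at most $Q$ times, and outputs $\hat g_1,\dots,\hat g_m$. Calls may be adaptive and may use any finite datasets, including fabricated ones. Computation is unlimited, and the procedure must halt whatever answers it receives.

Let $P$ be uniform on $[0,1)$, and fix one of two spectral conditions:

- the rank is at most $r$, in which case put $\bar{\mathcal B}(\tau)=r\tau$;
- $\lambda_j\le j^{-(b+1)}$ for all $j$, where $b>0$, in which case put $\bar{\mathcal B}(\tau)=\tau^{b/(b+1)}$.

The second is the eigendecay condition of [1]. An *instance* consists of tasks satisfying the condition, together with an oracle satisfying Assumption 2.1 with $\xi_N^2=\kappa/N$. Let $R^*(Q)$ be the infimum over $Q$-call procedures of the supremum over instances of the risk.

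**Theorem 5.1 (proof in Appendix C).** *Let $\kappa\ge1$ and $Q\ge2m$. For the anchored design, assume also $n\le\max\{m,\kappa\}$. Then*
$$R^*(Q)\asymp\min\Big\{1,\ \frac\kappa n,\ \bar{\mathcal B}\Big(\frac1n+\frac{\kappa}{n\ell}\Big)\Big\},\qquad
\ell=\begin{cases}1&\text{shared},\\ \min\{m,\log Q\}&\text{separate},\\ m&\text{anchored}.\end{cases}$$
*The constants depend at most on $b$. The upper bounds hold for every $P$, known or not.*

The shared case shows that the single-task error cannot be avoided under the design of [1]. The separate case rests on the following bound, which holds for any number of tasks.

**Proposition 5.2 (proof in Appendix C.1).** *Let $Q\ge1$ and $\Lambda:=r+\log(2Q)\le\kappa/128$. For the separate design, rank at most $r$, and all $m,n$,*
$$R^*(Q)\ge\frac12\min\Big\{1,\frac{r\kappa}{64n\Lambda}\Big\}.$$

For example, let $\kappa\ge128n$ and $r\le n/2$. Any risk below $1/2$ then requires more than $\frac12\exp(r\kappa/(128n))$ calls. Under the conditions of Proposition 4.3, one shared input per task gives risk $O(r/n)$ with $n$ calls.

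The oracle in Proposition 5.2 depends on the features, and reveals them only when the data pass a significance test. The barrier also holds for exact empirical risk minimization (ERM).

Let $h_1,\dots,h_H$ be functions from $[0,1)$ to $\{\pm1\}$, accessed through two kinds of call. An *ERM call* submits finitely many pairs $(z_i,v_i)$ and receives a function maximizing $\sum_iv_ih(z_i)$, with its index. A *lookup* submits an index and receives that function. An instance specifies the list, a tie-breaking order, and noiseless tasks $g_t=\pm h_\star$ for a single unknown index $\star$.

**Proposition 5.3 (proof in Appendix C.4).** *Under the separate design, every procedure making $1\le Q\le cH^{1/(16n)}$ such calls has worst-case risk at least $1/2$, for every $m$.*

Thus joint ERM over tasks cannot be simulated by few single-task ERM calls, even when the tasks differ only in sign. With one common anchor, multiplying each task's labels by its anchor label aligns all the signs.

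### 5.2 Informative Latent Features

Theorem 4.1 pays the oracle error once per effective dimension. In the latent feature model that motivates [1], it need only be paid once in total.

**Assumption 5.1.** We have $g_t=\bar g_t\circ\Phi$ for an unknown measurable $\Phi:\mathcal Z\to[0,1]^d$, where:

1. $\Phi(z)$ has a density bounded below by $p_0>0$;
2. $\|\bar g_t\|_{C^\beta}\le1$ for some $\beta>1$;
3. $m^{-1}\sum_t(\bar g_t(x)-\bar g_t(x'))^2\ge\mu^2|x-x'|^2$ for all $x,x'$ and some $\mu>0$.

Here $C^\beta$ is the Hölder space with $\lceil\beta\rceil-1$ derivatives. The last condition says that the tasks distinguish latent values. In this subsection, constants depend only on $(d,\beta,p_0,\mu)$.

**Theorem 5.4 (proof in Appendix D).** *Under Assumptions 2.1 and 5.1, Algorithm 1 with a suitable constant threshold makes $O(1)$ calls. Its features allow every task $g=\bar g\circ\Phi$ with $\|\bar g\|_{C^\beta}\le1$ to be estimated from $n_2\ge2$ fresh examples, with*
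$$\mathbb E\|\hat g-g\|_2^2\lesssim n_2^{-\frac{2\beta}{2\beta+d}}+\xi_{mn}^2+e^{-ca}.$$
*If $\xi_n$ is below a small constant, the same bound without the last term is attained under the separate design, using $m+O(1)$ calls.*

Logarithmically many anchors therefore suffice. When single tasks can be learned to constant accuracy, none are needed.

**Example 5.1 (neural network oracles).** Let $\Phi$ be $\beta_1$-Hölder on $[0,1]^D$. Every member of $\mathcal G$ is a $C^\beta$ function of $\Phi$ with norm at most one. Ignoring optimization error, the oracle of [11], as used in [1, Example 4.1], has
$$\xi_N^2=\tilde O\big(N^{-2\beta_1/(2\beta_1+D)}+N^{-2\beta/(2\beta+d)}\big).$$
For $n_2\le mn$ and $a\ge C\log n_2$, Theorem 5.4 and Remark 3.1 give
$$\tilde O\Big(n_2^{-\frac{2\beta}{2\beta+d}}+(mn)^{-\frac{2\beta_1}{2\beta_1+D}}\Big).$$
The first term is the rate for known $\Phi$. In the second, the guarantee of [1] has $n$ in place of $mn$.

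## 6 Related Work

**Multi-Task Learning.** The closest positive result is [1, Section 4]. For general feature classes, [2–4, 9] analyze joint optimization. Efficient pooled estimators are known for linear features [5–7] and for a fixed RKHS [8]. They use the explicit form of the class, so our lower bounds do not apply to them.

The closest negative result is that of Bairaktari et al. [10]. Under a complexity assumption, they separate multi-task from attribute-efficient learning for concepts that share their relevant coordinates. Our bounds are unconditional in the oracle model. They hold at rank one with arbitrarily many tasks, and Theorem 5.1 matches them at every call budget $Q\ge2m$.

**Shared Inputs.** Regressing singular vectors of a label matrix on shared inputs is principal label space transformation [13]. Estimating factors from a fully observed block appears in matrix completion [14], and common and independent designs are compared for functional means in [15]. Algorithm 1 combines the first two ideas. Its gain comes from applying the singular vectors to separate inputs.

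**Oracle Complexity.** The $\log Q$ term resembles the limit on approximating the radius of a convex body through an oracle [17]. Our matching algorithm combines random sketching [19] with running a learner on many guessed labelings and validating the outputs [18]. Rohatgi and Foster [16] show that resets weaken the regression oracle needed for reinforcement learning, a role similar to that of anchors. Black-box ERM lower bounds for multicalibration appear in [20].

**Scope.** All tasks here have the same input law. The matching lower bounds concern $\xi_N^2=\kappa/N$, and we do not determine the anchored rate outside the few-shot regime.

---

## Appendix A. Background and Technical Lemmas

We use two published results.

**(F1)** [22, Theorem 4.4.5]. Let an $m\times a$ matrix have independent centered entries with uniformly bounded subgaussian norms. Its operator norm is at most $C(\sqrt m+\sqrt a+x)$ with probability at least $1-2e^{-x^2}$.

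**(F2)** [21]. Consider $N$ i.i.d. examples with labels in $[-1,1]$ and regression function $g$. For any $q$-dimensional feature space $\mathcal V$, the Forster–Warmuth estimator satisfies $\mathbb E\|\hat g-g\|_2^2\le\operatorname{dist}(g,\mathcal V)^2+Cq/N$.

For a positive trace-class operator $\Sigma$, let $\mathcal B_\Sigma$ denote $\mathcal B$ computed from its eigenvalues.

**Lemma A.1.** *Let $x_1,\dots,x_p$ be i.i.d. in the unit ball of a separable Hilbert space. Let $\Sigma=\mathbb E\,x_1\otimes x_1$ and $\hat\Sigma=p^{-1}\sum_ix_i\otimes x_i$. Then*
$$\mathbb E\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm HS}^2\le2\mathcal B_\Sigma(1/p),\qquad\mathbb E\,\mathcal B_{\hat\Sigma}(\tau)\le\mathcal B_\Sigma(\tau).$$

*Proof.* Let $\psi$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. For $x\ge0$, the quantity $(\sqrt x-\sqrt\lambda)^2$ is at most $x+\lambda$, and at most $(x-\lambda)^2/\lambda$ if $\lambda>0$. By spectral calculus, $\mathbb E\|(\hat\Sigma^{1/2}-\sqrt\lambda)\psi\|^2$ is at most $2\lambda$. For $\lambda>0$ it is also at most
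$$\frac{\mathbb E\|(\hat\Sigma-\Sigma)\psi\|^2}{\lambda}\le\frac{\mathbb E\|x_1\|^2\langle x_1,\psi\rangle^2}{p\lambda}\le\frac1p.$$
Summing over an eigenbasis gives the first claim.

Next, $\mathcal B_\Sigma(\tau)$ is the minimum of $\tau\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)\Sigma)$ over finite-rank projections $\Pi$. It is therefore concave in $\Sigma$, and Jensen's inequality gives the second claim. ∎

The next lemma combines (F2) with standard hold-out selection.

**Lemma A.2.** *Let $\omega$ range over a finite set, with weights satisfying $\sum_\omega e^{-c_\omega}\le1$. Let $\mathcal V_{\omega,t}$ be fixed spaces of bounded functions, of dimension at most $q_\omega$. From two independent samples of $n'$ separate inputs per task, one can attain*
$$\mathbb E\mathcal R\lesssim\min_\omega\Big\{\frac1m\sum_t\operatorname{dist}(g_t,\mathcal V_{\omega,t})^2+\frac{q_\omega}{n'}+\frac{c_\omega}{mn'}\Big\}.$$

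*Proof.* On the first sample, fit every space by (F2) and clip. Condition on the fits, and let $\mathcal R_\omega$ be their losses. Choose $\hat\omega$ to minimize the total squared error on the second sample plus $32c_\omega$.

The excess error $e=(y-\hat g(z))^2-(y-g(z))^2$ of one example satisfies $|e|\le4$, $\mathbb Ee=\|\hat g-g\|_2^2$ and $\mathbb Ee^2\le16\,\mathbb Ee$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E\exp(-e/32)\le\exp(-\mathbb Ee/64)$.

Let $L_\omega$ be the total excess error and $N=mn'$. By independence,
$$\mathbb E\sum_\omega\exp\big(N\mathcal R_\omega/64-L_\omega/32-c_\omega\big)\le1.$$
Jensen's inequality then gives, for every $\omega$,
$$\tfrac N2\,\mathbb E\mathcal R_{\hat\omega}\le\mathbb E(L_{\hat\omega}+32c_{\hat\omega})\le N\mathcal R_\omega+32c_\omega.$$
Take expectations over the first sample and use (F2). ∎

For the training tasks we apply Lemma A.2 to folds 2 and 3, conditionally on everything else.

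## Appendix B. Deferred Proofs: Kernel Learning

### B.1 Proofs for Lemma 3.1 and Remark 3.1

By homogeneity, take $|u|=1$. Extend fold 1 of each task to an infinite i.i.d. sequence. The recorded pairs $(z,v)$ are then i.i.d., with
$$z\sim P,\qquad\mathbb E(v\mid z)=(Mu)(z),\qquad\mathbb E(v^2\mid z)\le\sum_tu_t^2=1.$$
Since $m^{-1/2}\sum_t|u_t|\le1$, the function $Mu$ belongs to $\mathcal G$ and takes values in $[-1,1]$. The clipped output therefore has mean squared error at most $\xi_N^2\le32\xi_{mn}^2$.

The actual procedure differs only if some task is drawn more than $n/4$ times. Each count is binomial with mean at most $n/16$, so this has probability at most
$$m(e/4)^{n/4}\le\frac1{mn}\le\xi_{mn}^2.$$
On that event the squared error is at most one. This proves the lemma.

For the remark, put $w=\sqrt m\,u$. Group the tasks into $I_0=\{t:|w_t|\le1\}$ and $I_l=\{t:2^{l-1}<|w_t|\le2^l\}$ for $l\ge1$. There are $O(\log2m)$ nonempty groups, and their sizes satisfy $\sum_l4^lm_l/m\le5$.

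Pool within $I_l$ using the bounded labels $2^{-l}w_ty$. Multiply the output by $2^lm_l/m$, and sum over $l$. The targets sum to $Mu$. By the argument above, term $l$ has root mean squared error
$$\lesssim2^l(m_l/m)\,\xi_{m_ln}\le2^l\sqrt{m_l/m}\;\xi_{mn}.$$
The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

### B.2 Proofs for Theorem 4.1 and Corollary 4.2

Let $z_1,\dots,z_a$ be the anchors and $x_i=m^{-1/2}(g_t(z_i))_t$. Put $X=a^{-1/2}(x_1,\dots,x_a)$ and $\hat\Gamma=XX^\top$. We have $|x_i|\le1$ and $\mathbb E\hat\Gamma=\Gamma$. By (F1), conditionally on the anchors,
$$\|Y-X\|_{\rm op}\le\sqrt\tau/2$$
except with probability $2e^{-m-a}\lesssim1/(mn)$.

Let $U=(u_1,\dots,u_q)$ and $\Pi=I-UU^\top$. On the above event, Weyl's inequality shows that $X$ has at least $q$ singular values above $\sqrt\tau/2$. Also $\|\Pi X\|_{\rm op}\le\frac32\sqrt\tau$, and each singular value of $\Pi X$ is at most the corresponding one of $X$. Hence
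$$\tau q\le4\mathcal B_{\hat\Gamma}(\tau),\qquad\|\Pi X\|_{\rm HS}^2\le\tfrac94\mathcal B_{\hat\Gamma}(\tau).$$
Both left sides are always at most one, because $\|X\|_{\rm HS},\|Y\|_{\rm HS}\le1$. Moreover,
$$\|M\Pi\|_{\rm HS}=\|\Gamma^{1/2}\Pi\|_{\rm HS}\le\|\Pi X\|_{\rm HS}+\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|_{\rm HS}.$$
Lemma A.1 therefore gives
$$\mathbb E\big[\tau q+\|M\Pi\|_{\rm HS}^2\big]\lesssim\mathcal B(\tau)+\frac1{mn}.$$

Let $\hat F:\mathbb R^q\to L_2(P)$ have columns $\hat f_j$. Then
$$\mathrm{App}(\tilde{\mathcal I})\le\|M-\hat FU^\top\|_{\rm HS}^2=\|M\Pi\|_{\rm HS}^2+\sum_{j\le q}\|Mu_j-\hat f_j\|_2^2.$$
By Lemma 3.1, the last sum has expectation at most $33\xi_{mn}^2\mathbb Eq\le33\tau\mathbb Eq$. Fitting by (F2) on fold 2 adds $O(\mathbb Eq/n)$. This proves the theorem.

For the corollary, let $T_*=\mathbb E\,g\otimes g$. The operator $T=MM^*$ is its empirical version from $m$ draws. Given $\tilde{\mathcal I}$, the mean squared distance of a new task from $\tilde{\mathcal I}$ is
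$$\|(I-\Pi_{\tilde{\mathcal I}})T_*^{1/2}\|_{\rm HS}^2\le2\,\mathrm{App}(\tilde{\mathcal I})+2\|T^{1/2}-T_*^{1/2}\|_{\rm HS}^2.$$
Apply the theorem conditionally on the tasks, then both parts of Lemma A.1, and finally (F2). ∎

### B.3 Proof for Proposition 4.3

Define $x_1,\dots,x_n$ and $\hat\Gamma$ from the $n$ anchors as above. Let task $t$ receive label $y_t$ at anchor $\iota(t)$. Set
$$u_i=\frac n{\sqrt m}\big(y_t\mathbf 1\{\iota(t)=i\}\big)_{t\in[m]},\qquad\hat f_i=\mathsf{Pool}(u_i).$$
Given the anchors, $u_i$ has mean $x_i$, and its coordinates are independent with second moments at most $n/m$. Thus $\mathbb E|u_i|^2\le n$ and $\mathbb E\|M(u_i-x_i)\|_2^2\le n/m$. By Lemma 3.1, still given the anchors,
$$\mathbb E\|\hat f_i-Mx_i\|_2^2\lesssim\eta^2:=\frac{\kappa+n}m.$$

Among the functions $Mx_i$, choose a basis of their span with maximal volume. It has at most $r$ elements and is determined by the anchors. By Cramer's rule, every $Mx_i$ has coefficients in $[-1,1]$ in this basis.

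Let $\mathcal V$ be the span of the corresponding $\hat f_i$. Put $R=(I-\Pi_{\mathcal V})M$ and $A=(R^*R)^{1/2}$. Then
$$\mathbb E\|A\hat\Gamma^{1/2}\|_{\rm HS}^2=\frac1n\sum_i\mathbb E\|Rx_i\|_2^2\lesssim r^2\eta^2.$$
The matrix $A$ has rank at most $r$. Since $R^*R\preceq\Gamma$, operator monotonicity of the square root gives $A\preceq\Gamma^{1/2}$. With $\Delta=\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|_{\rm HS}$,
$$\|A\|_{\rm HS}^2\le\operatorname{tr}(A\Gamma^{1/2})\le\sqrt r\,\|A\hat\Gamma^{1/2}\|_{\rm HS}+\|A\|_{\rm HS}\Delta.$$
It follows that
$$\mathrm{App}(\mathcal V)=\|A\|_{\rm HS}^2\le2\sqrt r\,\|A\hat\Gamma^{1/2}\|_{\rm HS}+\Delta^2.$$
By Lemma A.1 and the condition on $m$, its expectation is $\lesssim r^{3/2}\eta+r/n\lesssim r/n$.

Apply Lemma A.2 to all spans of at most $r$ of the $\hat f_i$, with $c_\omega=r\log(n+1)$. Since $m\ge n$, the selection cost is $O(r/n)$. ∎

## Appendix C. Deferred Proofs: The Minimax Risk

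### C.1 Proof for Proposition 5.2

Put $s^2=\min\{1,r\kappa/(64n\Lambda)\}$. We proceed in four steps.

**Step 1: a random instance.** Split $[0,1)$ into $L$ equal *blocks*, and each block into $2r$ equal cells. Independently in each block, assign the elements of $[r]\times\{\pm1\}$ to the cells in uniformly random order. Write $(j(z),\chi(z))$ for the mark at $z$. Points in different blocks have independent uniform marks, and the functions
$$\psi_j=\sqrt r\,\chi\,\mathbf 1\{j(\cdot)=j\},\qquad j\in[r],$$
are orthonormal.

Draw independent uniform signs $\theta_{tj}$, and set $g_t(z)=s\,\theta_{t,j(z)}\chi(z)$. Labels are $y=\theta_{t,j(z)}\chi(z)\eta$, where each $\eta$ is an independent sign with mean $s$. The tasks have rank at most $r$, and $\|g_t\|_2^2=s^2$.

For a dataset $(z_i,v_i)_{i\le N}$, define
$$S_j=\sum_{i:j(z_i)=j}v_i\chi(z_i),\quad V_j=\sum_{i:j(z_i)=j}v_i^2,\quad V=\sum_iv_i^2,\quad\mathcal S=\sum_j\frac{S_j^2}{V_j+V/r},$$
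with $\mathcal S=0$ if $V=0$. Let $\hat b_j=\sqrt{r/N}\,S_j$. If the inputs are distinct and $\mathcal S>\kappa/8$, the oracle returns the projection estimate $N^{-1/2}\sum_j\hat b_j\psi_j$. Otherwise it returns zero.

**Step 2: the oracle is valid.** Fix the instance and a sample as in Assumption 2.1, with regression function $g$. Its inputs are almost surely distinct. Let $\bar b=\mathbb E\hat b$. Since $g$ lies in the span of the $\psi_j$, we have $|\bar b|^2=N\|g\|_2^2$.

The bound $\mathbb E(v^2\mid z)\le1$ gives $\operatorname{Cov}(\hat b)\preceq I_r$. It also gives $\mathbb E\omega_j\le2$ for $\omega_j=(rV_j+V)/N$.

Suppose $\bar b\ne0$, and put $e=\bar b/|\bar b|$. Because $\mathcal S=\sum_j\hat b_j^2/\omega_j$, Cauchy–Schwarz shows that on $\{\mathcal S\le\kappa/8\}$,
$$|\bar b|^2\le2\langle e,\hat b\rangle^2+2\langle e,\hat b-\bar b\rangle^2\le\frac\kappa4\sum_je_j^2\omega_j+2\langle e,\hat b-\bar b\rangle^2.$$
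Thus $|\bar b|^2\,\mathbb P(\mathcal S\le\kappa/8)\le\kappa/2+2$, which also holds when $\bar b=0$. Adding $\mathbb E|\hat b-\bar b|^2\le r$ for the complementary event,
$$N\,\mathbb E\|\hat g-g\|_2^2\le r+\kappa/2+2\le\kappa.$$

**Step 3: the run with zero answers.** Fix a procedure, and clip its outputs. Let $\mathcal D$ denote the data together with the procedure's internal randomness. Its *dry run* is its execution on $\mathcal D$ when every call is answered by zero. The dry run's datasets and its outputs $g_t^0$ are functions of $\mathcal D$ that do not depend on $L$.

Let $A_L$ be the event that distinct points among the training inputs and the dry-run inputs lie in distinct blocks. When the training inputs lie in distinct blocks, their signs $\chi(z)$ are independent and uniform. The labels are then uniform, and independent of $\theta$, of the indices $j(z)$ and of the noise signs $\eta$. This has two consequences.

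First, on $A_L$ the law of $\mathcal D$ agrees with the law in which all labels are uniform. That law does not depend on $L$, and the dry run uses finitely many points. Hence $\mathbb P(A_L)\to1$ as $L\to\infty$.

Second, given $\mathcal D\in A_L$, the signs $\theta$ are still uniform. Given also $\theta$, the marks at the inputs $z_i$ of any dry-run dataset with distinct inputs are independent, and each $j(z_i)$ is uniform. If $z_i$ is a training input of task $t$ with label $y_i$, then $\chi(z_i)=y_i\theta_{t,j(z_i)}\eta_i$. Otherwise $\chi(z_i)$ is an independent uniform sign.

**Step 4: the test is rarely passed.** Condition on $\mathcal D\in A_L$. Fix a dry-run dataset with distinct inputs and $V>0$, since all others are answered by zero. For $u\in\mathbb R^r$, let $x_i=v_iu_{j(z_i)}\chi(z_i)$. Then $\mathbb E(x_i^2\mid\theta)=v_i^2|u|^2/r$. The mean $\mathbb E(x_i\mid\theta)$ equals $sv_iy_i\langle u,\theta_t\rangle/r$ at a training input of task $t$, and zero elsewhere.

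For all real $x$, we have $e^{x-x^2}\le1+x+x^2$. For $x\ge-1/2$ this follows from $\log(1+x)\ge x-x^2$. For $x<-1/2$, the left side is below $3/4$ and the right side is not.

Let $c_t=\sum v_iy_i$, summed over the training inputs of task $t$ in the dataset. Each sum has at most $n$ terms, so $\sum_tc_t^2\le nV$. Conditioning first on $\theta$,
$$\mathbb E\exp\Big(\sum_j(u_jS_j-u_j^2V_j)\Big)\le\mathbb E\exp\Big(\frac sr\sum_tc_t\langle u,\theta_t\rangle+\frac{V|u|^2}r\Big)\le e^{\alpha|u|^2},$$
where $\alpha=\sigma^2V/r$ and $\sigma^2=1+s^2n/(2r)$.

We now use the method of mixtures [23]. Divide by $e^{\alpha|u|^2}$ and integrate against the density $(\alpha/\pi)^{r/2}e^{-\alpha|u|^2}$. This gives
$$\mathbb E\prod_j\Big(\frac\alpha{V_j+2\alpha}\Big)^{1/2}\exp\Big(\frac{S_j^2}{4(V_j+2\alpha)}\Big)\le1.$$
By the AM–GM inequality, $\prod_j(2+V_j/\alpha)\le3^r$. Also $V_j+2\alpha\le2\sigma^2(V_j+V/r)$. Therefore
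$$\mathbb E\exp\big(\mathcal S/(8\sigma^2)\big)\le3^{r/2}.$$
Our choice of $s$ ensures $\sigma^2\le1+\kappa/(128\Lambda)\le\kappa/(64\Lambda)$. By Markov's inequality,
$$\mathbb P(\mathcal S>\kappa/8)\le3^{r/2}e^{-\Lambda}\le\frac1{2Q}.$$

By a union bound, the real run equals the dry run with probability at least $\mathbb P(A_L)/2$. Consequently,
$$\mathbb E\|\hat g_t-g_t\|_2^2\ge\tfrac12s^2\,\mathbb P(A_L)-2\,\mathbb E|\langle g_t^0,g_t\rangle|.$$
Given $\mathcal D$ and $\theta$, the integrals of $g_t^0g_t$ over blocks without training inputs are independent, centered and bounded by $1/L$. So
$$\mathbb E|\langle g_t^0,g_t\rangle|\le mn/L+L^{-1/2}.\tag{2}$$
Average over $t$ and let $L\to\infty$. The worst-case risk is at least $s^2/2$. ∎

### C.2 The Upper Bound for Separate Inputs

**Lemma C.1.** *Let $\xi_N^2=\kappa/N$, $Q\ge2m$ and $\ell=\min\{m,\log Q\}$. For every $r\ge1$, a $Q$-call procedure under the separate design attains*
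$$\mathbb E\mathcal R\lesssim\sum_{j>r}\lambda_j+\frac rn+\frac{r\kappa}{n\ell}.$$

*Proof.* Use $m$ calls on fold 0 to obtain clipped single-task estimates, with risk at most $4\kappa/n$. These suffice if $r>c\ell$, where $c$ is a small constant. Assume from now on that $r\le c\ell$. In particular, $\ell$ is large and $r\le m$.

Let $K=\lceil e^{\ell/4}\rceil$. Draw independent $w_{jk}\sim N(0,I_m)$ for $j\in[r]$ and $k\in[K]$, and compute each $\mathsf{Pool}(w_{jk})$. This takes $rK\le e^\ell/2\le Q/2$ calls.

Apply Lemma A.2, with equal weights, to $K^r+1$ candidates. One candidate uses, for each task, the span of its single-task estimate. Each of the others is a span obtained by choosing one output for every $j$. The dimension and selection costs total $O(r/n+r\ell/(mn))=O(r/n)$. It remains to exhibit a good candidate.

Let $U=(u_1,\dots,u_r)$ contain leading eigenvectors of $\Gamma$, and put $M_\perp=M(I-UU^\top)$. Let $w_j$ maximize $\langle u_j,w_{jk}\rangle$ over $k$. Put $W=(w_1,\dots,w_r)$ and $A=U^\top W$. The component of $w_j$ orthogonal to $u_j$ is standard Gaussian in that subspace. Hence the off-diagonal entries of $A$ are independent standard Gaussians, and
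$$\mathbb E\|M_\perp W\|_{\rm HS}^2=r\sum_{j>r}\lambda_j,\qquad\mathbb E\|W\|_{\rm HS}^2\lesssim r(m+\log K)\lesssim rm.$$

For large $\ell$, a standard Gaussian exceeds $\sqrt\ell/2$ with probability at least $e^{-\ell/6}$. So all diagonal entries of $A$ exceed $\sqrt\ell/2$, except with probability $r\exp(-e^{\ell/12})$. By (F1), the off-diagonal part has norm at most $\sqrt\ell/4$, except with probability $2e^{-c'\ell}$. Thus $\|A^{-1}\|_{\rm op}\le4/\sqrt\ell$ outside an event of probability $O(1/\ell)$.

Let $\hat F=MW+D$ have columns $\mathsf{Pool}(w_j)$. Lemma 3.1 gives $\mathbb E\|D\|_{\rm HS}^2\lesssim r\kappa/n$. On the good event,
$$M-\hat FA^{-1}U^\top=M_\perp-(M_\perp W+D)A^{-1}U^\top.$$
This candidate therefore contributes approximation error $\lesssim\sum_{j>r}\lambda_j+r\kappa/(n\ell)$ in expectation.

The bad event is independent of the data. On it, the single-task candidate contributes $O(\kappa/(n\ell))$ in expectation. ∎

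### C.3 Proof for Theorem 5.1

Write $\tau=1/n+\kappa/(n\ell)$.

**Upper bounds.** The zero estimate has risk at most one, and single-task calls give $\kappa/n$. This settles the shared design, and every design when $\tau>1$.

For the anchored design, $n\le\max\{m,\kappa\}$ implies $1/m\le\tau$. Theorem 4.1 applies, with at most $m$ calls, and $\mathcal B\lesssim\bar{\mathcal B}$. For the separate design, use Lemma C.1, taking $r=\lceil\tau^{-1/(b+1)}\rceil$ under polynomial decay.

**A lower bound for all designs.** First consider rank at most $r$. For $L$ fixed orthonormal functions whose span contains the tasks, the projection estimator satisfies Assumption 2.1 with error $L/N$. If these functions do not depend on the unknown parameters, this oracle carries no information.

Take $K\le m$ and $L\le\kappa$ with $\min\{K,L\}\le r$. Split the tasks into $K$ nearly equal groups, and $[0,1)$ into $L$ equal intervals. On interval $l$, let tasks in group $k$ have $\pm1$ labels with mean $s\epsilon_{kl}$, where $\epsilon_{kl}=\pm1$ and $s\le1/2$. Use the projection oracle for these intervals.

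Flipping one sign changes the data law by Kullback–Leibler divergence $O(s^2mn/(KL))$, under any of the designs. With $s^2=c\min\{1,KL/(mn)\}$, Assouad's lemma gives risk $\gtrsim s^2$. The choices
$$(K,L)=(m,\min\{r,\lfloor\kappa\rfloor\})\quad\text{and}\quad(K,L)=(\min\{r,m\},\lfloor\kappa\rfloor)$$
together yield
$$R^*(Q)\gtrsim\min\Big\{1,\ \frac\kappa n,\ \frac rn+\frac{r\kappa}{mn}\Big\}.\tag{3}$$
This settles the anchored design.

**Shared inputs.** Take $L=\min\{\lfloor\kappa\rfloor,2n\}$ disjoint intervals of length $1/(2n)$, with their projection oracle. Let all tasks equal one noiseless function, which has independent uniform signs on these intervals and is zero elsewhere. Each interval contains no input with probability at least $1/2$. The risk is therefore at least $L/(4n)\gtrsim\min\{1,\kappa/n\}$.

**Separate inputs.** By (3), it remains to prove
$$R^*(Q)\gtrsim\min\Big\{1,\ \frac\kappa n,\ \frac{r\kappa}{n\log Q}\Big\}.$$
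If $\Lambda\le\kappa/128$, this is Proposition 5.2. Otherwise $r\gtrsim\kappa$ or $\log Q\gtrsim\kappa$, and it follows from (3).

**Polynomial decay.** For the design in question, each instance used above has rank at most $r$ and $\sum_j\lambda_j\le r\tau$. If $\tau\le1$, take $r=\lfloor\tau^{-1/(b+1)}\rfloor$. Then, for $j\le r$,
$$\lambda_j\le r\tau/j\le r^{-b}/j\le j^{-(b+1)}.$$
These instances satisfy the decay condition, and $r\tau\asymp\tau^{b/(b+1)}$. If $\tau>1$, take $r=1$, since every rank-one family satisfies the condition. ∎

### C.4 Proof for Proposition 5.3

Draw $h'_1,\dots,h'_H$ and $h_\star$ independently, each with independent uniform signs on $L$ equal blocks. Form the true list by replacing the entry at an independent uniform position $\star$ with $h_\star$. Ties go to the smallest index, except that $\star$ comes last. Let $g_t=\theta_th_\star$ for independent uniform signs $\theta_t$. Summing weights within blocks identifies each ERM query with a vector $v\in\mathbb R^L$.

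The *dry run* now answers all calls from the list $h'$, with ties going to the smallest index. It is independent of the position $\star$. So it receives or looks up that index with probability at most $Q/H$. If it does neither, the real run can differ only when $h_\star$ strictly beats the answer to a dry-run query.

Following [24], put $\rho^2=\frac18\log H$ and
$$\mathsf K(v)=\min_{v'+v''=v}\big(\|v'\|_1+\rho|v''|\big)=\max\big\{\langle v,p\rangle:\|p\|_\infty\le1,\ |p|\le\rho\big\},$$
where the equality is convex duality.

**The planted function rarely exceeds $\mathsf K(v)$.** With probability tending to one as $L\to\infty$, the training inputs lie in distinct blocks. Condition on this event, on the data and internal randomness, and on $h'$. At a training input of task $t$ we have $h_\star=\theta_ty$, and $\theta$ is still uniform. On the other blocks, $h_\star$ has independent uniform signs.

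Each independent sign thus controls at most $n$ blocks. So $\langle v'',h_\star\rangle$ is subgaussian with variance proxy $n|v''|^2$. For every dry-run query,
$$\mathbb P\big(\langle v,h_\star\rangle>\mathsf K(v)\big)\le e^{-\rho^2/(2n)}=H^{-1/(16n)}.$$

**Some entry of $h'$ reaches $\mathsf K(v)$.** Fix $v$ and a maximizer $p$ with $v_ip_i\ge0$. Round its entries of magnitude above $1/2$ to their signs. The result $p'$ satisfies $|p'|\le2\rho$ and $\langle v,p'\rangle\ge\mathsf K(v)$.

Under the product law on $\{\pm1\}^L$ with mean $p'$, let $Z=\langle v,h-p'\rangle$. Each nonconstant coordinate of $h$ has variance at least $3/4$, so $\mathbb EZ^4\lesssim(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\gtrsim(\mathbb EZ^2)^{1/2}$. Since $\mathbb E|Z|=2\,\mathbb EZ_+$, it follows that $\mathbb P(Z\ge0)\ge c_1$ for a universal $c_1>0$.

The density of this product law relative to the uniform law has second moment $\prod_i(1+p_i'^2)\le e^{4\rho^2}=\sqrt H$. By Cauchy–Schwarz, a uniform $h$ satisfies
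$$\mathbb P\big(\langle v,h\rangle\ge\mathsf K(v)\big)\ge c_1^2H^{-1/2}.$$

To handle adaptivity, condition on the data and internal randomness. Fix a sequence of fewer than $Q$ indices, and consider the next query when those entries of $h'$ are supplied as answers. At least $H-Q\ge H/2$ entries are independent of this query. There are at most $H^Q$ such sequences. So every dry-run ERM answer reaches $\mathsf K(v)$, except with probability $H^Q\exp(-c_1^2\sqrt H/2)$.

**Conclusion.** As $L\to\infty$, the runs differ with probability at most
$$\frac QH+QH^{-1/(16n)}+H^Qe^{-c_1^2\sqrt H/2}+o(1).$$
The condition $1\le Q\le cH^{1/(16n)}$ forces $H\ge c^{-16}$ and $Q\le H^{1/16}$. For small $c$, the sum is therefore at most $1/2$. The bound (2) holds for the dry-run outputs by the same argument as before. Letting $L\to\infty$ gives worst-case risk at least $1/2$. ∎

## Appendix D. Deferred Proofs: Latent Features

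We prove Theorem 5.4. Constants may depend on $(d,\beta,p_0,\mu)$.

The unit ball of $C^\beta$ is compact in $C^1$. We can therefore fix $\delta>0$ such that every function in this ball with Lebesgue $L_2$ norm at most $3\sqrt{\delta/p_0}$ is $\mu/2$-Lipschitz.

**Step 1: choosing the weights.** With anchors, let $y_i\in\mathbb R^m$ contain the labels at anchor $i$, divided by $\sqrt m$.

Without anchors, first compute clipped single-task estimates $\tilde g_t$ on fold 0. Then let $y_i=m^{-1/2}(\tilde g_t(z_i))_t$, where $z_i$ ranges over the $a=mn/4$ inputs of fold 2.

In both cases, let $U=(u_1,\dots,u_q)$ contain the eigenvectors of $\hat\Sigma=a^{-1}\sum_iy_iy_i^\top$ with eigenvalue above $\delta$. This is Algorithm 1 with threshold $\delta$. Since $|y_i|\le1$, we have $q\le1/\delta$.

Let $\Sigma=\mathbb E\,y_1y_1^\top$, conditioning on the $\tilde g_t$ in the second case. We have $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}\le a^{-1/2}$. By the bounded differences inequality, $\|\hat\Sigma-\Sigma\|_{\rm HS}\le\delta$ except with probability $Ce^{-ca}$. On this event, every unit $e$ orthogonal to the columns of $U$ satisfies $e^\top\Sigma e\le2\delta$.

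With anchors, Jensen's inequality gives $\|Me\|_2^2\le e^\top\Sigma e$. Without anchors,
$$\|Me\|_2\le(e^\top\Sigma e)^{1/2}+\tilde{\mathcal R}^{1/2},\qquad\tilde{\mathcal R}=\frac1m\sum_t\|\tilde g_t-g_t\|_2^2.$$
The summands of $\tilde{\mathcal R}$ are independent, lie in $[0,4]$, and have means at most $4\xi_n^2$. If $\xi_n^2\le\delta/8$, Chebyshev's inequality gives $\mathbb P(\tilde{\mathcal R}>\delta)\lesssim\xi_n^2/m\le\xi_{mn}^2$. In this case also $e^{-ca}\lesssim\xi_{mn}^2$.

So, outside an event whose probability is within the claimed bound, $\|Me\|_2\le3\sqrt\delta$ for all such $e$. Our estimate will be clipped, so the exceptional event contributes at most four times its probability.

**Step 2: the pooled targets determine $\Phi$.** Let $\bar G=m^{-1/2}(\bar g_t)_t$ and $\bar F=U^\top\bar G$. For any unit $e$, the function $e^\top\bar G$ has $C^\beta$ norm at most one. When $e$ is orthogonal to the columns of $U$, Step 1 and the choice of $\delta$ show that it is $\mu/2$-Lipschitz. By condition 3 of Assumption 5.1,
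$$|\bar F(x)-\bar F(x')|\ge\tfrac\mu2|x-x'|.\tag{4}$$

Let $\hat F=(\mathsf{Pool}(u_j))_{j\le q}$, a map into $[-1,1]^q$, and put $\Delta=|\hat F-\bar F\circ\Phi|$. Since $Mu_j=\bar F_j\circ\Phi$, Lemma 3.1 gives $\mathbb E\|\Delta\|_2^2\lesssim\xi_{mn}^2$. From now on, condition on $U$ and $\hat F$.

**Step 3: local approximation.** Let $k=\lceil\beta\rceil-1$ and fix $x_0\in[0,1]^d$. By (4) and continuity, the Jacobian $J$ of $\bar F$ at $x_0$ has a left inverse $J^+$ of norm at most $2/\mu$. Put $\zeta(x)=J^+(\bar F(x)-\bar F(x_0))$.

For a multi-index $\alpha$ of degree at most $k$, Taylor expansion writes $\zeta(x)^\alpha$ as $(x-x_0)^\alpha$, plus higher monomials of degree at most $k$, plus $O(|x-x_0|^\beta)$. This change of monomials is unitriangular with bounded entries. Inverting it and expanding $\bar g$ gives a polynomial $\pi_{x_0}$ on $\mathbb R^q$, of degree at most $k$ and with bounded coefficients, such that
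$$|\bar g(x)-\pi_{x_0}(\bar F(x))|\lesssim|x-x_0|^\beta.$$

For a dyadic cube $S\subset[-1,1]^q$ of side $2h$, choose $x_S$ to minimize $\operatorname{dist}(\bar F(x),S)$. If $\hat F(z)\in S$, then
$$|\bar F(\Phi(z))-\bar F(x_S)|\le2\Delta(z)+\operatorname{diam}S.$$
Use (4), the Lipschitz bound for $\pi_{x_S}$ on $[-1,1]^q$, and the boundedness of $\Delta$. They give
$$|g(z)-\pi_{x_S}(\hat F(z))|\lesssim h^\beta+\Delta(z).\tag{5}$$

**Step 4: an adaptive partition.** We use the splitting rule of [25]. Let $\nu$ be the law of $\hat F(z)$. Starting from $[-1,1]^q$, split a cube of side $2h$ whenever $\nu(S)h^{2\beta}>1/n_2$. Let $K$ be the number of final cubes. By (5), a piecewise polynomial of $\hat F$ on this partition approximates $g$ with squared error $\lesssim K/n_2+\|\Delta\|_2^2$.

We count the split cubes at scale $h$. Those within distance $h$ of $\bar F([0,1]^d)$ number at most $\min\{Ch^{-d},n_2h^{2\beta}\}$, because $\bar F$ is Lipschitz. The others have total mass at most $P(\Delta>h)\le\|\Delta\|_2^2/h^2$, so they number at most $n_2h^{2\beta-2}\|\Delta\|_2^2$. Summing over dyadic $h\le1$ and using $\beta>1$,
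$$K\lesssim n_2^{d/(2\beta+d)}+n_2\|\Delta\|_2^2.$$

Apply Lemma A.2 to the new task. The candidates are the piecewise polynomial spaces of degree $k$ in $\hat F$, over all dyadic partitions of depth at most $\lceil\log_2n_2\rceil$. Coding each tree node by one bit gives admissible weights proportional to the number of cubes. The conditional risk is
$$\lesssim K/n_2+\|\Delta\|_2^2\lesssim n_2^{-2\beta/(2\beta+d)}+\|\Delta\|_2^2.$$
Taking expectations and adding the exceptional event of Step 1 completes the proof. ∎
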